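\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Prob}{{\mathsf P}}
\newcommand{\nD}[1]{\|#1\|_{1\mathsf{D}}}

\begin{document}

\title{On a short proof of the convergence bound for a non-stationary two-processor heterogeneous system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note concerns the Markovian queue with a fast and a slow processor and time-dependent intensities. Its transient probabilities were studied in \cite{dh,aa}. Zeifman, Satin, Kiseleva, Panfilova and Korolev \cite{source} bounded its rate of convergence in a weighted norm:
$$
\nD{\vx(t)}\le e^{-\int_0^t\min(\alpha_1,\dots,\alpha_5)\,d\tau}\,\nD{\vx(0)} .
$$
Here $\vx(t)$ is the difference of two state distributions and the $\alpha_i$ are explicit. Their paper has no numbered theorems. We regard this bound, obtained in its Section~3, as the main one, and prove it for all the intensities and weights allowed there (Theorem~1).

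The proof in \cite{source} eliminates one state from the Kolmogorov system and conjugates the resulting infinite matrix by a triangular and a diagonal matrix. It then quotes the formula for the logarithmic norm in $l_1$ and the corresponding estimate of the Cauchy operator. See \cite{z95,three} for this method and its analytic alternatives, and \cite{cat} for a variant of the model. We know of no other proof for this queue. The proof below needs none of these steps. A four-row table shows that copies of the queue can be run without overtaking one another. The distance between two such copies is then a difference of two expectations, and one scalar differential inequality bounds it.

The underlying ideas are known. Measuring an ordered coupling by an increasing function is Chen's method for birth-death processes \cite{chen}, see also \cite{cj}. The closest general statement is Lemma~2 of Salez \cite{salez}, on finite homogeneous monotone chains. The reduction to neighbouring initial states is path coupling \cite{bd}. Monotonicity is the probabilistic counterpart of the sign pattern of the transformed matrix in \cite{source}, see \cite{kk}; for its realization by maps see \cite{dlm}. Stopping the upper copy at the lowest state, as we do for Theorem~2, is the device of Lund, Meyn and Tweedie \cite{lmt}. We apply these ideas directly and assume no result of these papers.

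For periodic intensities, \cite{source} also asserts without proof that the exponent may be computed from the mean intensities. Our coupling proves this for equal processors, with the weights chosen in \cite{source}, and in all three examples of that paper. For unequal processors the assertion is false in general; Section~6 gives a sufficient condition and a counterexample. A few other special cases printed in \cite{source} need corrections, which we indicate where they occur.

\section{Description of the model}

Jobs arrive with intensity $\la(t)$. The processors serve with intensities $\mu_1(t)\ge\mu_2(t)$, and a job that finds both idle takes the first. All intensities are nonnegative and locally integrable, and $\mu=\mu_1+\mu_2$.

We number the states $00,10,01,11,12,\dots$ of \cite{source} as $0,1,2,3,4,\dots$ Thus $0$ is the empty system, in state $i=1,2$ only processor $i$ is busy, and in state $i\ge3$ there are $i-1$ jobs. The transitions are:

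\smallskip
\noindent (i) $0\to1$, $1\to3$ and $i\to i+1$ for $i\ge2$, with intensity $\la$;

\smallskip
\noindent (ii) $1\to0$ and $3\to2$ with intensity $\mu_1$; $2\to0$ and $3\to1$ with intensity $\mu_2$; $i\to i-1$ for $i\ge4$ with intensity $\mu$.

\smallskip
\noindent If $Q(t)$ is the intensity matrix, the state distribution is the unique solution in $l_1$, for the given $\vp(0)$, of
\begin{equation}\label{kolm}
\frac{d\vp}{dt}=Q^T(t)\vp .
\end{equation}

Take four independent Poisson clocks, and at each tick of clock $j$ apply the map $f_j$ to the current state:
$$
\begin{array}{c|c|ccccc}
 & \text{intensity} & 0&1&2&3& i\ge4\\ \hline
f_1 & \la          & 1&3&3&4& i+1\\
f_2 & \mu_2        & 0&0&0&1& i-1\\
f_3 & \mu_1-\mu_2  & 0&0&2&2& i-1\\
f_4 & \mu_2        & 0&1&2&2& i-1
\end{array}
$$
Reading down the columns gives exactly (i) and (ii). Let $X_k(t)$ be the copy of the queue started at $k$, all copies using the same clocks. Every row of the table is nondecreasing, so
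\begin{equation}\label{order}
X_{k-1}(t)\le X_k(t),\qquad k\ge1,\quad t\ge0 .
\end{equation}

Up to time $t$, the copy $X_k$ exceeds $k$ by at most twice the number of arrivals, and this Poisson number has all exponential moments. So if a function $g$ grows at most exponentially, we may multiply the integrated equations (\ref{kolm}) by $g(i)$ and sum over $i$. Thus $\E g(X_k(t))$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{fwd}
\frac{d}{dt}\,\E g(X_k(t))=\E\,(Q(t)g)(X_k(t)).
\end{equation}

\section{Bounds on the rate of convergence}

Fix $\epsilon>0$, $\delta_1>1$, $\delta>1$. The weights of \cite{source} are
$$
d_1=1,\quad d_2=\epsilon,\quad d_3=1,\quad d_i=\delta_1\delta^{i-4}\quad(i\ge4),
$$
and its norm of a vector $\vx=(x_0,x_1,\dots)\in l_1$ with zero sum is
$$
\nD{\vx}=\sum_{k\ge1}d_k|u_k|,\qquad\text{where}\quad u_k=\sum_{i\ge k}x_i .
$$
When this norm is finite, summation by parts gives, with $\ve_k$ the unit vectors,
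\begin{equation}\label{abel}
\vx=\sum_{k\ge1}u_k(\ve_k-\ve_{k-1}),\qquad\text{and so}\qquad
\|\vx\|_1\le\frac{2}{\min(1,\epsilon)}\nD{\vx}.
\end{equation}

The solution of (\ref{kolm}) starting from $\ve_k-\ve_{k-1}$ is the law of $X_k(t)$ minus the law of $X_{k-1}(t)$. By (\ref{order}), its $i$th tail sum is $\Prob(X_{k-1}(t)<i\le X_k(t))$. With $V(i)=d_1+\dots+d_i$ and $V(0)=0$, its norm is therefore
\begin{equation}\label{m}
m_k(t)=\E\sum_{X_{k-1}(t)<i\le X_k(t)}d_i=\E V(X_k(t))-\E V(X_{k-1}(t)).
\end{equation}
For any solution with zero sum and finite initial norm, (\ref{abel}) and the triangle inequality now give
\begin{equation}\label{reduce}
\nD{\vx(t)}\le\sum_{k\ge1}|u_k(0)|\,m_k(t).
\end{equation}

It remains to bound $m_k$. By (i) and (ii), the drift $h=Q(t)V$ takes the values
$$
h(0)=\la,\qquad h(1)=(1+\epsilon)\la-\mu_1,\qquad h(2)=\la-(1+\epsilon)\mu_2,
$$
$$
h(3)=\delta_1\la-\mu-\epsilon\mu_2,\qquad h(i)=(\delta\la-\mu)d_i\quad(i\ge4).
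$$
Subtracting neighbouring values, we get $h(i)-h(i-1)=-\alpha_id_i$, where
\begin{equation}\label{alpha}
\begin{gathered}
\alpha_1=\mu_1-\epsilon\la,\qquad
\alpha_2=\la+\mu_2-\frac{\mu_1-\mu_2}{\epsilon},\\
\alpha_3=\mu_1-(\delta_1-1)\la,\qquad
\alpha_4=\mu-\frac{\mu+\epsilon\mu_2}{\delta_1}-(\delta-1)\la,\\
\alpha_i=(1-\delta^{-1})\mu-(\delta-1)\la\quad(i\ge5).
\end{gathered}
\end{equation}
These are the $\alpha_i$ of \cite[Section 3]{source}. Put $\beta(t)=\min_{i\le5}\alpha_i(t)$. By (\ref{fwd}) and (\ref{m}),
\begin{equation}\label{ode}
m_k'(t)=-\E\sum_{X_{k-1}(t)<i\le X_k(t)}\alpha_i(t)d_i\le-\beta(t)\,m_k(t).
\end{equation}
Since $m_k(0)=d_k$, we have $m_k(t)\le d_ke^{-\int_0^t\beta\,d\tau}$. Inserting this in (\ref{reduce}) completes the proof of the main bound.

\medskip
\noindent{\bf Theorem 1.} {\it Let $\la\ge0$ and $\mu_1\ge\mu_2\ge0$ be locally integrable, and let $\epsilon>0$, $\delta_1>1$, $\delta>1$. Let $\vx(t)$ be a solution of (\ref{kolm}) with zero sum, such as the difference of two state distributions, and let $\nD{\vx(0)}<\infty$. Then}
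\begin{equation}\label{main}
\nD{\vx(t)}\le e^{-\int_0^t\beta(\tau)\,d\tau}\,\nD{\vx(0)},\qquad t\ge0 .
\end{equation}

The rest of the note deals with sharpness and with the further assertions of \cite{source}.

\medskip
\noindent{\bf Remark 1.} For continuous intensities, (\ref{ode}) gives $m_k'(0)=-\alpha_k(0)m_k(0)$, and similarly for any other starting time. So $\beta$ is the best instantaneous rate, which is what the equality in \cite[(10)]{source} expresses.

There is also a lower bound for each $t$. Let $a$ count the ticks of clock 1 in $[0,t]$, and $s$ those of the other three clocks. If $s\le k-4$, then $X_{k-1}$ and $X_k$ make the same steps $\pm1$, and the sum in (\ref{m}) equals $d_k\delta^{a-s}$. By monotone convergence,
\begin{equation}\label{lower}
\liminf_{k\to\infty}\frac{m_k(t)}{m_k(0)}\ge\E\,\delta^{a-s}=e^{-\int_0^t\alpha_5(\tau)\,d\tau}.
\end{equation}

\medskip
For periodic intensities, the mean of $\beta$ can be smaller than the means of all the $\alpha_i$. To treat this case we estimate $m_k$ in a second way. Put
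$$
W(0)=0,\qquad W(1)=W(2)=\delta,\qquad W(i)=\delta^{i-1}\quad(i\ge3).
$$
The ratio $(Q(t)W)(i)/W(i)$ equals $(\delta-1)\la-\mu_i$ for $i=1,2$, and $-\alpha_5$ for $i\ge3$. It is therefore at most $-\kappa$, where
$$
\kappa=\min\{\mu_2,\ (1-\delta^{-1})\mu\}-(\delta-1)\la .
$$
Let $Z$ be $X_k$ stopped at its first visit to $0$. Formula (\ref{fwd}) holds for $Z$ with the state $0$ made absorbing, and yields $\E W(Z(t))\le W(k)e^{-\int_0^t\kappa\,d\tau}$.

When $X_k$ reaches $0$, the copy $X_{k-1}$ is there too by (\ref{order}), and the two coincide afterwards. Hence $V(X_k(t))-V(X_{k-1}(t))\le V(Z(t))$, and
$$
m_k(t)\le C\,d_k\,e^{-\int_0^t\kappa\,d\tau},\qquad
C=\sup_{i\ge1}\frac{V(i)}{W(i)}\cdot\sup_{i\ge1}\frac{W(i)}{d_i}.
$$
The constant $C$ is finite, since $V(i)$, $W(i)$ and $d_i$ all have exact order $\delta^i$.

Suppose now that the intensities are 1-periodic and that $\mu_1=(1+\chi)\mu_2$ with a constant $\chi\ge0$. Write $\la_*$, $\mu_{2*}$, $\mu_*$, $\alpha_{i0}$ for the means of $\la$, $\mu_2$, $\mu$, $\alpha_i$ over a period. The same term attains the minimum in $\kappa(t)$ for all $t$, so the mean of $\kappa$ is
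$$
\kappa_*=\min\{\mu_{2*}-(\delta-1)\la_*,\ \alpha_{50}\}.
$$
Moreover, $\int_0^t\kappa\,d\tau\ge\kappa_*t-\int_0^1|\kappa-\kappa_*|\,d\tau$. Together with (\ref{reduce}), this proves the following statement.

\medskip
\noindent{\bf Theorem 2.} {\it Under the assumptions of Theorem 1, let the intensities be 1-periodic and let $\mu_1=(1+\chi)\mu_2$ with a constant $\chi\ge0$. Then, with $N=C\exp\int_0^1|\kappa-\kappa_*|\,d\tau$,}
\begin{equation}\label{per}
\nD{\vx(t)}\le Ne^{-\kappa_*t}\,\nD{\vx(0)},\qquad t\ge0 .
\end{equation}

By (\ref{lower}), the exponent in (\ref{per}) cannot be increased when $\kappa_*=\alpha_{50}$. By (\ref{abel}), both theorems also bound $\|\vx(t)\|_1$, with the extra factor $2/\min(1,\epsilon)$.

\section{The case $\mu_1=\mu_2$}

Let the intensities be constant or 1-periodic, with $0<\la_*<\mu_*$. Following \cite{source}, take $\delta_1=\delta=\sqrt{\mu_*/\la_*}$. Then (\ref{alpha}) becomes
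$$
\alpha_1=\frac\mu2-\epsilon\la,\qquad \alpha_2=\frac\mu2+\la,\qquad
\alpha_3=\frac\mu2-(\delta-1)\la,\qquad \alpha_4=\alpha_5-\frac{\epsilon\mu}{2\delta}.
$$
Thus $\beta=\min(\alpha_1,\alpha_3,\alpha_4)$, and Theorem~1 gives the bounds (12) and (18) of \cite{source}, the latter subject to Remark~2 below.

Theorem~2 holds with
$$
\kappa_*=\min(\alpha_{30},\alpha_{50})=
\begin{cases}
(\sqrt{\mu_*}-\sqrt{\la_*})^2, & \mu_*\le4\la_*,\\[2pt]
\mu_*/2+\la_*-\sqrt{\la_*\mu_*}, & \mu_*\ge4\la_* .
\end{cases}
$$
This is at least $\beta_{*0}=\min_i\alpha_{i0}$. So the averaged bound (21) of \cite{source}, which has the exponent $\beta_{*0}$, holds in this case.

\medskip
\noindent{\bf Remark 2.} Formulas (14)--(16) of \cite{source} result from replacing the constant $\delta$ in (\ref{alpha}) by $\sqrt{\mu(t)/\la(t)}$. When this ratio varies, one has to keep (\ref{alpha}), as Example~1 shows.

\section{Examples}

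The examples carry the same numbers as in \cite{source}.

\medskip
\noindent{\bf Example 1.} Here $\mu_1=\mu_2=2$, $\la(t)=1+\sin2\pi t$ and $\delta_1=\delta=2$. For $\epsilon\le1$ we have $\beta(t)=1-\epsilon-\sin2\pi t$, so Theorem~1 gives
$$
\nD{\vx(t)}\le e^{1/\pi}e^{-(1-\epsilon)t}\,\nD{\vx(0)} .
$$
Theorem~2 raises the exponent to its optimal value $1$.

From its formulas (14)--(16), the paper \cite{source} derives $\nD{\vx(t)}\le e^{-0.3t}\nD{\vx(0)}$ for small $\epsilon$. Without an additional constant factor this contradicts (\ref{lower}) at $t=1/3$, because $\int_0^{1/3}\alpha_5\,d\tau=\frac13-\frac{3}{4\pi}<0.1$.

\medskip
\noindent{\bf Example 2.} Here $\mu_1=\mu_2=2$, $\la(t)=3(1+\sin2\pi t)$ and $\delta_1=\delta=2/\sqrt3$. The bound (\ref{per}) holds with the optimal exponent $7-4\sqrt3$. This exceeds the value $0.07$ stated in \cite{source}.

\section{The case $\mu_1>\mu_2$}

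For constant intensities and two state distributions $\vp^*$, $\vp^{**}$, Theorem~1 and (\ref{abel}) give
\begin{equation}\label{tv}
\|\vp^*(t)-\vp^{**}(t)\|_1\le\frac{2}{\min(1,\epsilon)}\,e^{-\beta t}\,\nD{\vp^*(0)-\vp^{**}(0)} .
\end{equation}

\noindent{\bf Remark 3.} Formula (23) of \cite{source} is (\ref{tv}) with the constant $4$ and with $\alpha_5$ left out of the minimum. Our constant is at most $4$ for $\epsilon\ge1/2$. For $\epsilon<1/2$ the constant $4$ fails at $t=0$, because $\|\ve_2-\ve_1\|_1=2$ and $\nD{\ve_2-\ve_1}=\epsilon$.

The term $\alpha_5$ does appear in formula (10) and in Example~3 of \cite{source}, and it has to be kept. Indeed, take $\la=11$, $\mu_1=6$, $\mu_2=5$, $\epsilon=1/12$, $\delta_1=1.5$, $\delta=1.1$. Then $\alpha_1,\dots,\alpha_4$ are positive. An exponential bound applied to $\vp(t+1)-\vp(t)$, with $\vp(0)=\ve_0$, would make the sequence $\vp(n)$ converge in $l_1$. This is impossible, since the queue with $\la=\mu$ is null recurrent.

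\medskip
For 1-periodic intensities with $\mu_1=(1+\chi)\mu_2$, $\chi>0$, the assertion of \cite{source} is that, for some $N$,
\begin{equation}\label{avg}
\nD{\vx(t)}\le Ne^{-\beta_{*0}t}\,\nD{\vx(0)},\qquad \beta_{*0}=\min_i\alpha_{i0}.
\end{equation}
Theorem~2 proves this whenever $\beta_{*0}\le\kappa_*$. In particular, if
$$
\delta\le\frac{2+\chi}{1+\chi},
$$
then $(1-\delta^{-1})\mu\le\mu_2$ and $\kappa_*=\alpha_{50}$, so (\ref{avg}) holds for all $\epsilon$ and $\delta_1$.

\medskip
\noindent{\bf Example 3.} Here $\la(t)=8(1+\sin2\pi t)$, $\mu_2(t)=5(1+\cos2\pi t)$, $\chi=1/5$ and $\delta=\sqrt{11/8}<11/6$. Hence (\ref{per}) holds with the optimal exponent $(\sqrt{11}-\sqrt8)^2>0.2$, the one stated in \cite{source}.

\medskip
The last example shows that (\ref{avg}) can fail, even with $\alpha_{50}$ included in the minimum.

\medskip
\noindent{\bf Example 4.} Let $\varphi,\psi\ge0$ be 1-periodic with mean $1$, with $\varphi=0$ on $[1/2,1]$ and $\psi=0$ on $[0,1/2]$. They may be smooth. For $K>0$ put
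$$
\la=K\varphi,\quad\mu_1=3K\psi,\quad\mu_2=K\psi,\qquad
\epsilon=2,\quad\delta_1=3,\quad\delta=2=\sqrt{\mu_*/\la_*}.
$$
By (\ref{alpha}), all $\alpha_{i0}$ equal $K$, so $\beta_{*0}=K$.

Let $q$ be the probability that the pair $(X_0,X_2)$ is again at $(0,2)$ at time $1$. In one period, $a$ ticks of clock 1 are followed by $s$ service ticks, where $a$ and $s$ are independent Poisson variables with means $K$ and $4K$. The service ticks independently apply $f_2,f_3,f_4$ with probabilities $\frac14,\frac12,\frac14$.

Suppose that $2\le a\le s$. The arrivals take the pair to $(a+1,a+2)$, and the first $a-2$ service ticks take it to $(3,4)$. If the next two maps are $f_2$ and then $f_3$, it moves to $(1,3)$ and then to $(0,2)$. It stays there if none of the remaining $s-a$ maps is $f_2$. Therefore
$$
q\ge\sum_{2\le a\le s}\frac{e^{-K}K^a}{a!}\,\frac{e^{-4K}(4K)^s}{s!}\cdot\frac18\Big(\frac34\Big)^{s-a}
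=\frac18\,e^{-2K/3}\,\Prob(2\le\xi\le\eta),
$$
where $\xi$ and $\eta$ are independent Poisson variables with means $4K/3$ and $3K$. The last probability tends to $1$ as $K\to\infty$, by the law of large numbers. So we can fix $K$ with $q>e^{-K}$.

Take $\vx(0)=\ve_0-\ve_2$. The ticks in different periods are independent and $X_0\le X_2$, so for every integer $n\ge1$
$$
\|\vx(n)\|_1\ge x_0(n)=\Prob\big(X_0(n)=0<X_2(n)\big)\ge q^n .
$$
Thus $e^{\beta_{*0}n}\|\vx(n)\|_1\to\infty$, and by (\ref{abel}) no constant $N$ satisfies (\ref{avg}).

\begin{thebibliography}{99}

\bibitem{aa} Ammar, S. I., Alharbi, Y. F. Time-dependent analysis for a two-processor heterogeneous system with time-varying arrival and service rates. Appl. Math. Model. 54, 743--751 (2018).

\bibitem{cat} Ammar, S. I., Zeifman, A., Satin, Y., Kiseleva, K., Korolev, V. On limiting characteristics for a non-stationary two-processor heterogeneous system with catastrophes, server failures and repairs. J. Ind. Manag. Optim. 17, 1057 (2021).

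\bibitem{bd} Bubley, R., Dyer, M. Path coupling: a technique for proving rapid mixing in Markov chains. Proc. 38th Annual Symposium on Foundations of Computer Science, 223--231 (1997).

\bibitem{cj} Chafa\"{\i}, D., Joulin, A. Intertwining and commutation relations for birth-death processes. Bernoulli 19, 1855--1879 (2013).

\bibitem{chen} Chen, M.-F. Estimation of spectral gap for Markov chains. Acta Math. Sinica (N.S.) 12, 337--360 (1996).

\bibitem{dlm} Dai Pra, P., Louis, P.-Y., Minelli, I. Realizable monotonicity for continuous-time Markov processes. arXiv:1603.02223.

\bibitem{dh} Dharmaraja, S. Transient solution of a two-processor heterogeneous system. Math. Comput. Model. 32, 1117--1123 (2000).

\bibitem{kk} Keilson, J., Kester, A. Monotone matrices and monotone Markov processes. Stoch. Proc. Appl. 5, 231--241 (1977).

\bibitem{lmt} Lund, R. B., Meyn, S. P., Tweedie, R. L. Computable exponential convergence rates for stochastically ordered Markov processes. Ann. Appl. Probab. 6, 218--237 (1996).

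\bibitem{salez} Salez, J. Spectral gap and curvature of monotone Markov chains. arXiv:2305.04688 (2023).

\bibitem{z95} Zeifman, A. I. Upper and lower bounds on the rate of convergence for nonhomogeneous birth and death processes. Stoch. Proc. Appl. 59, 157--173 (1995).

\bibitem{source} Zeifman, A., Satin, Y., Kiseleva, K., Panfilova, T., Korolev, V. On limiting characteristics for a non-stationary two-processor heterogeneous system. arXiv:1806.10397 (2018). Formula numbers and corrections refer to this version.

\bibitem{three} Zeifman, A., Satin, Y., Kryukova, A., Razumchik, R., Kiseleva, K., Shilova, G. On the three methods for bounding the rate of convergence for some continuous-time Markov chains. arXiv:1911.04086 (2019).

\end{thebibliography}

\end{document}
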